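\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\supp}{\rightsquigarrow}
\newcommand{\To}{\Rightarrow}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KD}{\mathbb{KD}4}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{tr}}}
\newcommand{\SB}{\mathsf{SB}}
\newcommand{\TL}{\mathsf{TL}}
\newcommand{\TLC}{\mathsf{TLC}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\GT}{\mathsf{GT}}
\newcommand{\GTC}{\mathsf{GTC}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\most}{most}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Decision Trust, Nested and in Isolation}
\author{Claude}
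\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic SBTrust of Aldini, Ciabattoni, Pichler and Tagliaferri defines trust from $\KD$ belief and a non-nested support conditional. We strengthen its completeness theorem. The rule $\mathbf{S5_F}$, held to be indispensable, can be deleted, and the logic has a cut-free sequent calculus. One further axiom gives strong completeness for arbitrary nesting and finitely many agents, over models that are limited for all formulas. Over these models we also axiomatize the trust operator on its own, by finitely many schemata and by a cut-free calculus. Imposing any combination of reflexivity, totality, transitivity and smoothness on the likelihood relation yields one of exactly two logics of trust. The nested logic and both logics of trust are PSPACE-complete.
\end{abstract}

\section{Introduction}

An agent shows \emph{decision trust} when she is prepared to act on a statement that may turn out to be false, as a customer does when she pays an unknown vendor. Aldini, Ciabattoni, Pichler and Tagliaferri~\cite{ACPT} analyze this attitude in their logic SBTrust. There, $\beta$ is trusted on the ground $\alpha$ if the agent believes both $\alpha$ and that $\alpha$ supports $\beta$:
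\[T_\alpha\beta:=B\alpha\land B(\alpha\supp\beta).\]
Their main theorem states that a Hilbert system is sound and strongly complete for a semantics that combines preference models with $\KD$ frames. They also show that the logic is PSPACE-complete.

That theorem concerns one agent and requires both arguments of $\supp$ to be propositional. Its proof rests on a special rule, $\mathbf{S5_F}$, which is asserted to be necessary~\cite[Remark~3]{ACPT}. It also leaves open which laws govern $T$ itself. The study of $T$ in isolation, nesting, a proof calculus and a multi-agent version are all listed in~\cite{ACPT} as future work.

\begin{example}\label{ex:vendor}
Let $g$ say that a vendor is reliable and $r$ that she is well rated. A broker $b$ trusts $g$ because of the ratings: $T^b_r g$. A customer $c$ trusts $g$ because the broker does: $T^c_{T^b_r g}\,g$. The second statement places belief and support inside a support formula, so it lies outside the language of SBTrust.
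\end{example}

We prove the following results, for any finite number of agents with $\KD$ beliefs. For the nested languages, limitedness is required of all formulas, and not only of propositional ones.
\begin{enumerate}
\item SBTrust \emph{without} $\mathbf{S5_F}$ is strongly complete, even for acyclic models, and has a cut-free calculus of ordinary sequents (Theorem~\ref{thm:main}, Corollary~\ref{cor:S5}).
\item With one more axiom, strong completeness extends to unrestricted nesting. Cuts are then needed only on nested support subformulas (Theorem~\ref{thm:main}).
\item Over classical logic, five schemata and three rules per agent axiomatize the language whose only modalities are trust operators. This logic has a cut-free calculus, with nesting allowed (Theorem~\ref{thm:trust}).
\item The sixteen combinations of reflexivity, totality, transitivity and smoothness determine exactly two logics of trust. They differ by a guarded form of cautious monotonicity (Theorem~\ref{thm:two}).
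\item The logics in items 2--4 are PSPACE-complete (Theorem~\ref{thm:pspace}).
\end{enumerate}

Sect.~\ref{sec:supp} derives the principles of support that replace $\mathbf{S5_F}$. The proof systems appear in Sect.~\ref{sec:syn}, the semantics in Sect.~\ref{sec:sem}, and the theorems in Sect.~\ref{sec:main}.

\subsection{State of the art}

We know of no earlier extension of the completeness theorem of~\cite{ACPT}, and of no axiomatization of its trust operator. The closest work falls into three groups.
\begin{itemize}
\item \textbf{\AA qvist's system $\F$.} Support is the conditional of this deontic logic~\cite{Aqvist}, whose completeness is due to Parent~\cite{Parent}. A cut-free hypersequent calculus for $\F$ is given in~\cite{COPRR}. A sequent calculus with semi-analytic cuts for $\F$ with cautious monotonicity is given in~\cite{CT}. Rozplokhas~\cite{Roz} proves that $\F$ has small acyclic models and is co-NP-complete. Our Lemma~\ref{lem:cell} adapts his constructions, replacing the worlds of a given countermodel by underivable sequents. None of these papers treats belief.
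\item \textbf{Combined logics.} Completeness transfers to fusions of normal modal logics~\cite{KW,FS} and of many coalgebraic logics~\cite{DP}. Some complete system for the nested language is therefore to be expected, and the gluing of models in Lemma~\ref{lem:types} comes from this literature. The language of trust is not a fusion. It packs belief and support into one operator, in the manner of bundled modalities~\cite{DY}, and so needs its own completeness proof.
\item \textbf{Non-monotonic reasoning.} Our sequent rules use the toleration test of Adams~\cite{Adams} and Pearl~\cite{Pearl}. The collapse in Theorem~\ref{thm:two} has precedents in the decomposition of choice functions into linear orders~\cite{AM} and in the coincidence of ranked and preferential entailment~\cite{LM}.
\end{itemize}

\section{Support operator}\label{sec:supp}

A \emph{support formula} is a formula $\alpha\supp\beta$, read as ``$\beta$ holds in the most likely $\alpha$-states''. We write $\Box\alpha$ for $\neg\alpha\supp\bot$. From~\cite{ACPT} we keep classical logic and the following principles:
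\[
\begin{array}{ll}
\ax{ID} & \alpha\supp\alpha\\
\ax{ST} & (\alpha\supp\bot)\to\neg\alpha\\
\ax{SH} & ((\alpha\land\beta)\supp\gamma)\to(\alpha\supp(\beta\to\gamma))\\
\ax{LL+} & \Box(\alpha\leftrightarrow\beta)\to((\alpha\supp\gamma)\leftrightarrow(\beta\supp\gamma))\\
\ax{RCK} & \text{from }\bigwedge_{i=1}^n\beta_i\to\gamma\text{ infer }\bigwedge_{i=1}^n(\alpha\supp\beta_i)\to(\alpha\supp\gamma)\qquad(n\geq1).
\end{array}
\]
We omit the rule $\mathbf{S5_F}$. It infers $\kappa\to\Box\chi$ from $\kappa\to\chi$, where $\chi$ is propositional and $\kappa$ is a conjunction of possibly negated support formulas. For nested formulas only, we shall add
\[\ax{NAbs}\qquad\neg\sigma\to(\sigma\supp\bot)\qquad\text{for every support formula }\sigma.\]

In~\cite{ACPT}, part (b) below and the normality of $\Box$ are derived with $\mathbf{S5_F}$. A suitable instance of \ax{LL+} makes that unnecessary.

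\begin{lemma}\label{lem:derived}
Statements (a)--(d) follow from \ax{ID}, \ax{ST}, \ax{SH}, \ax{LL+} and \ax{RCK}. If their schematic letters stand for propositional formulas, the derivations involve no nesting.
\begin{enumerate}
\item[(a)] If $\vdash\alpha$ then $\vdash\Box\alpha$. Hence provably equivalent antecedents of $\supp$ are interchangeable (\ax{LLE}).
\item[(b)] $\vdash\Box\alpha\to(\gamma\supp\alpha)$.
\item[(c)] If $\vdash\bigwedge_{i=1}^n\alpha_i\to\beta$, with $n\ge0$, then $\vdash\bigwedge_{i=1}^n\Box\alpha_i\to\Box\beta$. Moreover, $\vdash\Box\alpha\to\alpha$.
\item[(d)] $\vdash(\Box(\alpha\to\gamma)\land(\alpha\supp\beta))\to(\gamma\supp(\alpha\to\beta))$.
\item[(e)] With \ax{NAbs}, $\vdash\neg\sigma\to\Box\neg\sigma$ and $\vdash\sigma\to\Box\sigma$ for every support formula $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \ax{RCK} to $\neg\alpha\to\bot$ and use \ax{ID}. Then \ax{LL+} gives \ax{LLE}.

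(b) The formula $\alpha$ is classically equivalent to $\gamma\leftrightarrow(\gamma\leftrightarrow\alpha)$. Under the hypothesis $\Box\alpha$ we thus obtain
\[
\begin{array}{lll}
(1)&\Box(\gamma\leftrightarrow(\gamma\leftrightarrow\alpha))&\ax{LLE}\\
(2)&(\gamma\leftrightarrow\alpha)\supp(\gamma\leftrightarrow\alpha)&\ax{ID}\\
(3)&\gamma\supp(\gamma\leftrightarrow\alpha)&\ax{LL+},\ (1),\ (2)\\
(4)&\gamma\supp\alpha&\ax{ID},\ \ax{RCK},\ (3).
\end{array}
\]

(c) By (b), the hypotheses $\Box\alpha_i$ give $\neg\beta\supp\alpha_i$. With $\neg\beta\supp\neg\beta$, the rule \ax{RCK} yields $\neg\beta\supp\bot$. The second claim is \ax{ST}.

(d) By (c) we have $\Box(\alpha\leftrightarrow(\gamma\land\alpha))$. Apply \ax{LL+} and then \ax{SH}.

(e) The first claim follows from \ax{NAbs} by \ax{LLE}. Put $\tau:=\sigma\supp\bot$. We have $\sigma\to\neg\tau$ by \ax{ST} and $\neg\tau\to\Box\neg\tau$ by the first claim. Finally, \ax{NAbs} gives $\neg\tau\to\sigma$, so $\Box\neg\tau\to\Box\sigma$ by (c).
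\end{proof}

\section{A logical framework for nested decision trust}\label{sec:syn}

\subsection{Syntax and axiomatization}

Fix a finite non-empty set of agents $a,b,\dots$ and countably many variables $p,q,\dots$. The full language and the language of trust are
\[
\begin{array}{ll}
\Lang:&\alpha::=\bot\mid p\mid\alpha\to\alpha\mid\alpha\supp\alpha\mid B_a\alpha,\\[1mm]
\Ltr:&\alpha::=\bot\mid p\mid\alpha\to\alpha\mid T^a_\alpha\alpha.
\end{array}
\]
The fragment $\Lang_0\subseteq\Lang$ allows only propositional arguments of $\supp$. For one agent it is the language of~\cite{ACPT}. The other Boolean connectives are abbreviations, which is harmless because all our systems admit replacement of equivalents.

\begin{definition}
The system $\SB_0$ has language $\Lang_0$. It consists of the classical tautologies, modus ponens, \ax{ID}, \ax{ST}, \ax{SH}, \ax{LL+} and \ax{RCK}, together with necessitation and the axioms \ax{K}, \ax{D}, \ax{4} for each $B_a$. The system $\SB$ has the same schemata and rules over $\Lang$, and also \ax{NAbs}.
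\end{definition}

SBTrust is thus the one-agent $\SB_0$ plus $\mathbf{S5_F}$. In $\Ltr$ the operator $T^a$ is primitive, and $B_a\alpha$ abbreviates $T^a_\alpha\alpha$. We drop the agent when it is the same throughout.

\begin{definition}
The system $\TL$ has language $\Ltr$. It consists of the classical tautologies, modus ponens and, for each agent,
\[
\begin{array}{ll}
\ax{TB}&T_\alpha\beta\to B\alpha\\
\ax{TK}&B(\alpha\to\beta)\to(B\alpha\to B\beta)\\
\ax{TD}&\neg T_\alpha\bot\\
\ax{TS}&T_{\alpha\land\beta}\gamma\to T_\alpha(\beta\to\gamma)\\
\ax{T4}&T_\alpha\beta\to B\,T_\alpha\beta\\[1mm]
\ax{TN}&\text{from }\alpha\text{ infer }B\alpha\\
\ax{TE}&\text{from }\alpha\leftrightarrow\beta\text{ infer }T_\alpha\gamma\leftrightarrow T_\beta\gamma\\
\ax{TR}&\text{from }(\beta_1\land\beta_2)\to\gamma\text{ infer }(T_\alpha\beta_1\land T_\alpha\beta_2)\to T_\alpha\gamma.
\end{array}
\]
The system $\TLC$ adds
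\[\ax{TCM}\qquad(B\beta\land T_\alpha\beta\land T_\alpha\gamma)\to T_{\alpha\land\beta}\gamma.\]
\end{definition}

By iteration, \ax{TR} extends to any positive number of conjuncts. In every system, $\Phi\vdash\varphi$ means that $\bigwedge\Phi_0\to\varphi$ is a theorem for some finite $\Phi_0\subseteq\Phi$.

\subsection{Sequent calculi}

A \emph{sequent} $u$ is a pair $u^+\To u^-$ of finite sets of formulas. Its formula is $\bigwedge u^+\to\bigvee u^-$. All our calculi contain the initial sequents $\alpha\To\alpha$ and $\bot\To{}$, weakening, and
\[
\frac{\Gamma\To\alpha,\Delta\qquad\Gamma,\beta\To\Delta}{\Gamma,\alpha\to\beta\To\Delta}
\qquad\qquad
\frac{\Gamma,\alpha\To\beta,\Delta}{\Gamma\To\alpha\to\beta,\Delta}\,.
\]
For a set $J$ of formulas $\alpha\supp\beta$, or of formulas $T_\alpha\beta$, let $\ant J$ be the set of their antecedents $\alpha$. Let $J^\to$ be the set of the corresponding implications $\alpha\to\beta$.

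\begin{definition}
The calculus $\GS$ for $\Lang$ has, in addition, the cut rule and
\[
\frac{B_a\Gamma,\Gamma\To\Delta}{B_a\Gamma\To B_a\Delta}\;(B),\ |\Delta|\le1
\qquad\qquad
\frac{\mathcal N\qquad\Gamma,N^\to\To\Delta}{\Gamma,\Pi,N\To\Theta,\Delta}\;(\supp_L)
\]
\[
\frac{\mathcal N\qquad\{\Pi,N^\to,\alpha\To\gamma,\Theta\}_{\alpha\in\ant J}\qquad\Pi,N^\to,J^\to,\gamma\To\delta,\Theta}{\Pi,N,J\To\gamma\supp\delta,\Theta}\;(\supp_R).
\]
Here $\Pi,\Theta,N,J$ are possibly empty sets of support formulas, and $\mathcal N$ is the family of premises $\{\Pi,N^\to,\alpha\To\Theta\}_{\alpha\in\ant N}$. We call $\Pi\cup\Theta$ the \emph{context}.
\end{definition}

Informally, the premises $\mathcal N$ say that the members of $N$ can hold together only if all their antecedents are impossible.

\begin{definition}
The calculus $\GT$ for $\Ltr$ has no cut rule. Its modal rules are
\[
\frac{\Pi,\ant\Pi\To}{\Pi\To}\;(D_1)
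\qquad\qquad
\frac{\{J^\to,\alpha\To{}\}_{\alpha\in\ant J}}{J\To}\;(D_2),\ J\neq\emptyset
\]
\[
\frac{\Pi,\ant\Pi\To\gamma\qquad\{\alpha\To\gamma\}_{\alpha\in\ant J}\qquad J^\to,\gamma\To\delta}{\Pi\To T^a_\gamma\delta}\;(T),\ J\subseteq\Pi,
\]
where $\Pi$ and $J$ consist of formulas $T^a_\alpha\beta$ for a single agent $a$. The calculus $\GTC$ differs only in the middle premises of $(T)$, which become $J^\to,\alpha\To\gamma$.
\end{definition}

\begin{example}
Suppose that the broker of Example~\ref{ex:vendor} also trusts $\neg g$ because of a defective delivery $d$. One application of $(T)$, with $J=\Pi$ and classically valid premises, gives $T_r g,\,T_d\neg g\To T_\top\neg(r\land d)$. She must therefore regard the combination of her two grounds as atypical.
\end{example}

For a formula $\varphi$, let $\Sigma(\varphi)$ consist of its subformulas, together with $\alpha\to\beta$ for each subformula $\alpha\supp\beta$ or $T^a_\alpha\beta$. Let $K(\varphi)$ be the set of support formulas that occur in $\varphi$ inside an argument of $\supp$. A derivation is \emph{$\varphi$-analytic} if its formulas lie in $\Sigma(\varphi)$, and its cut formulas and contexts lie in $K(\varphi)$. For $\varphi$ in $\Lang_0$ or $\Ltr$ we have $K(\varphi)=\emptyset$, so such a derivation is cut-free.

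\begin{lemma}\label{lem:sim}
If a sequent is derivable in $\GS$, $\GT$ or $\GTC$, then its formula is a theorem of $\SB$, $\TL$ or $\TLC$, respectively. If it has a $\varphi$-analytic $\GS$-derivation with $\varphi\in\Lang_0$, then its formula is a theorem of $\SB_0$.
\end{lemma}

\begin{proof}
By induction on the derivation. All modal cases are given in the appendix.
\end{proof}

\section{Semantics}\label{sec:sem}

\begin{definition}
A \emph{model} is a tuple $\langle S,(S_i)_{i\in I},(\succeq_i)_{i\in I},(R_a)_a,V\rangle$. The sets $S_i$, called \emph{cells}, partition the non-empty set $S$. Each $\succeq_i$ is a binary relation on $S_i$, each $R_a$ is a serial and transitive relation on $S$, and $V$ is a valuation. For $x,y\in S_i$ write $x\succ y$ if $x\succeq_i y$ and $y\not\succeq_i x$. For $Y\subseteq S_i$ let
\[\most(Y):=\{x\in Y:\text{there is no }y\in Y\text{ with }y\succ x\}.\]
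Let $\|\alpha\|_i$ be the set of states of $S_i$ that satisfy $\alpha$. The Boolean truth conditions are standard, and for $x\in S_i$:
\begin{itemize}
\item $x\models\alpha\supp\beta$ iff $\most(\|\alpha\|_i)\subseteq\|\beta\|_i$;
\item $x\models B_a\alpha$ iff $y\models\alpha$ whenever $xR_ay$;
\item $x\models T^a_\alpha\beta$ iff $x\models B_a\alpha\land B_a(\alpha\supp\beta)$.
\end{itemize}
A \emph{Trust model} is a model that is \emph{limited}: for all $i$ and all $\alpha\in\Lang$, if $\|\alpha\|_i\ne\emptyset$ then $\most(\|\alpha\|_i)\ne\emptyset$. A \emph{weak Trust model} need satisfy this only for propositional $\alpha$.
\end{definition}

The models of~\cite{ACPT} are the one-agent weak Trust models. Note that $T^a_\alpha\alpha$ is equivalent to $B_a\alpha$, as intended. Consequence is local. A system is \emph{strongly complete} for a class of models if $\Phi\models\varphi$ over that class implies $\Phi\vdash\varphi$.

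A model is \emph{acyclic} if $\succ$ has no cycles, and \emph{linear} if each $\succeq_i$ is a reflexive linear order. It is \emph{smooth} if, for every $\alpha\in\Lang$ and every $x\in\|\alpha\|_i\setminus\most(\|\alpha\|_i)$, some $y\in\most(\|\alpha\|_i)$ has $y\succ x$. Finite acyclic models are Trust models. A Trust model with total and transitive $\succeq_i$ is smooth, since there each maximal $\alpha$-state lies strictly above all non-maximal ones. When we specify a cell by an acyclic relation $\succ$, we take $\succeq_i$ to be its reflexive closure.

\begin{remark}
Nesting can be eliminated from \AA qvist's system $\mathbb G$~\cite{BGH}, but not from $\Lang$. Take cells $\{x,y\}$ and $\{z\}$, with $\succ$ empty and $p$ true only at $x$. Let $x$ and $z$ see only themselves. The truth value of $\top\supp B_ap$ at $x$ depends on whether the sole successor of $y$ is $x$ or $z$. That of an $\Lang_0$-formula does not.
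\end{remark}

\begin{lemma}\label{lem:compact}
If every finite subset of $\Phi$ is satisfiable in an acyclic Trust model, then so is $\Phi$. The same holds for linear Trust models.
\end{lemma}

\begin{proof}
Regard a model as a first-order structure, with an equivalence relation for the partition and one relation $\succeq$ contained in it. The truth conditions translate each formula into a first-order formula with one free variable. Seriality, transitivity and linearity within cells are first-order conditions. Acyclicity takes one sentence per cycle length, and limitedness one sentence per formula. First-order compactness now applies.
\end{proof}

\section{Soundness, completeness and complexity}\label{sec:main}

\begin{lemma}[Soundness]\label{lem:sound}
$\SB_0$ is sound for weak Trust models, $\SB$ and $\TL$ are sound for Trust models, and $\TLC$ is sound for smooth Trust models.
\end{lemma}

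\begin{proof}
The belief principles, \ax{ID} and \ax{RCK} are immediate. \ax{SH} holds because a maximal $\alpha$-state satisfying $\beta$ is a maximal $(\alpha\land\beta)$-state. By limitedness, $\alpha\supp\bot$ holds exactly when the current cell has no $\alpha$-state. This gives \ax{ST} and \ax{LL+}. It also gives \ax{NAbs}, as support formulas have constant truth value on each cell. For $\SB_0$ only propositional $\alpha$ are involved.

The principles of $\TL$ follow by unfolding $T$. For \ax{TD} use seriality and \ax{ST}, and for \ax{T4} use transitivity.

For \ax{TCM}, consider a cell of a smooth model in which $\alpha\supp\beta$ holds. A maximal $(\alpha\land\beta)$-state is then a maximal $\alpha$-state. Otherwise a maximal $\alpha$-state, which satisfies $\beta$, would lie strictly above it. So in this cell $\alpha\supp\gamma$ implies $(\alpha\land\beta)\supp\gamma$. Together with $B\alpha$ and $B\beta$, this gives \ax{TCM}.
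\end{proof}

For completeness we build countermodels whose states are labelled by underivable sequents. We first show how to order a single cell. The same lemma then serves all three calculi and the decision procedure.

\subsection{Building one cell}

A state $x$ \emph{agrees} with a sequent $u$ on $\alpha$ if $\alpha\in u^+$ implies $x\models\alpha$, and $\alpha\in u^-$ implies $x\not\models\alpha$. The sequent $u$ \emph{respects} $\alpha\supp\beta$ if $\alpha\in u^-$ or $\beta\in u^+$. It respects a set $Q$ if it respects every member, and it \emph{activates} $Q$ if $u^+\cap\ant Q\ne\emptyset$.

Let $U$ be a finite non-empty set of sequents with disjoint sides. Let $P$ and $\bar P$ be finite sets of support formulas.

\begin{definition}\label{def:real}
A \emph{realization of $(P,\bar P)$ over $U$} is a finite set $X$ with an acyclic relation $\succ$ and a surjective labelling $\ell:X\to U$, subject to the following condition for each $\sigma\in P\cup\bar P$. Suppose that $(X,\succ)$ is a cell of a model in which every $x\in X$ agrees with $\ell(x)$ on both arguments of $\sigma$. Then $\sigma$ is true on $X$ if $\sigma\in P$, and false on $X$ if $\sigma\in\bar P$.
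\end{definition}

We use three conditions on $U$ and $P$. The last two refer to a formula $\theta=\gamma\supp\delta$.
\begin{description}
\item[(C1)] For each $Q\subseteq P$, either all members of $U$ respect $Q$, or some member both respects and activates $Q$.
\item[(C2)] There is $w\in U$ with $\gamma\in w^+$ and $\delta\in w^-$ such that, for each $\alpha\supp\beta\in P$ not respected by $w$, some $v\in U$ has $\alpha\in v^+$ and $\gamma\in v^-$.
\item[(C3)] For each $Q\subseteq P$ there is $u\in U$ respecting $Q$ such that either (i) $\gamma\in u^+$ and $\delta\in u^-$, or (ii) $\gamma\in u^-$ and $u$ activates $Q$.
\end{description}

\begin{lemma}\label{lem:cell}
Assume (C1).
\begin{enumerate}
\item[(a)] If (C2) holds for all $\theta\in\bar P$, then $(P,\bar P)$ has a realization over $U$ with $|U|+|\bar P|$ states. It is linear if $\bar P=\emptyset$.
\item[(b)] If (C3) holds for $\theta$, then $(P,\{\theta\})$ has a linear realization over $U$ with $|U|$ states.
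\end{enumerate}
\end{lemma}

\begin{proof}
Given a possibly empty sequence $u_1,\dots,u_r$ in $U$, put
\[Q_1:=P,\qquad Q_{k+1}:=\{\alpha\supp\beta\in Q_k:\alpha\notin u_k^+\}.\]
Call the sequence a \emph{run} if each $u_k$ respects $Q_k$. Call the run \emph{complete} if all members of $U$ respect $Q_{r+1}$. Appending a sequent that activates $Q_{r+1}$ makes the next set strictly smaller. So by (C1) every run extends to a complete one.

A complete run turns $U$ into a chain, with each element labelled by itself. From the top down, list the members of the run in order of first occurrence, and then the rest of $U$.

This chain realizes $(P,\emptyset)$. Let $\sigma=\alpha\supp\beta\in P$, and assume agreement on $\alpha$ and $\beta$. If $\sigma\in Q_{r+1}$, every state satisfies $\alpha\to\beta$. Otherwise $\sigma\in Q_k\setminus Q_{k+1}$ for some $k$, and $u_k$ satisfies $\alpha$. The top $\alpha$-state is then among $u_1,\dots,u_k$. These all respect $\sigma$, so that state satisfies $\beta$.

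(a) Take such a chain. For each $\theta=\gamma\supp\delta\in\bar P$ add a state $x_\theta$, labelled by the sequent $w$ of (C2). Put $v\succ x_\theta$ exactly for those $v$ in the chain with $\gamma\in v^-$. The new states are above nothing, so the relation is acyclic and maximality of the old states is unaffected.

Given agreement on $\gamma$ and $\delta$, the state $x_\theta$ is a maximal $\gamma$-state that refutes $\delta$. Hence $\theta$ is false. Next let $\alpha\supp\beta\in P$, assume agreement on $\alpha$ and $\beta$, and suppose $x_\theta\models\alpha\land\neg\beta$. Then $w$ does not respect $\alpha\supp\beta$, so (C2) provides an $\alpha$-state $v\succ x_\theta$. Thus $x_\theta$ is not a maximal $\alpha$-state, and $\alpha\supp\beta$ remains true.

(b) Start the run by choosing sequents according to (C3). Each choice of kind (ii) shrinks $Q_k$, so eventually a sequent $w$ of kind (i) is chosen. Then complete the run. In the resulting chain, every $u$ above $w$ has $\gamma\in u^-$. Given agreement, $w$ is the top $\gamma$-state and refutes $\delta$.
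\end{proof}

\subsection{Support and belief}

A sequent $u$ is \emph{saturated} if its sides are disjoint, $\bot\notin u^+$, and
\begin{itemize}
\item $\alpha\to\beta\in u^+$ implies $\alpha\in u^-$ or $\beta\in u^+$;
\item $\alpha\to\beta\in u^-$ implies $\alpha\in u^+$ and $\beta\in u^-$.
\end{itemize}
We write $P_u$ and $\bar P_u$ for the sets of support formulas in $u^+$ and in $u^-$.

Fix a calculus and a formula $\varphi$, and put $\Sigma=\Sigma(\varphi)$ and $K=K(\varphi)$. A sequent over $\Sigma$ is \emph{open} if it has no $\varphi$-analytic derivation. Let $W$ be the set of open saturated sequents $u$ with $K\subseteq u^+\cup u^-$.

Every open sequent extends, on both sides, to a member of $W$. As long as a member of $K$ is missing or one of the two clauses above fails, apply cut or the relevant implication rule backwards, keeping the principal formula, and pass to an open premise. This terminates because $\Sigma$ is finite. We call this procedure \emph{saturation}.

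\begin{lemma}\label{lem:Us}
In $\GS$, for each $s\in W$ there is $U_s\subseteq W$ such that:
\begin{enumerate}
\item[(a)] $P_u\subseteq P_s$ and $\bar P_u\subseteq\bar P_s$ for all $u\in U_s$;
\item[(b)] some member of $U_s$ extends $s$;
\item[(c)] $U_s$ and $P_s$ satisfy (C1), and (C2) for every $\theta\in\bar P_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi=P_s\cap K$ and $\Theta=\bar P_s\cap K$, so that $\Pi\cup\Theta=K$. Call $N\subseteq P_s$ \emph{null} if none of the sequents $\Pi,N^\to,\alpha\To\Theta$ with $\alpha\in\ant N$ is open. The empty set is null. Fix a maximal null set $N$, and let
\[U_s:=\{u\in W:\ N^\to\subseteq u^+,\ P_u\subseteq P_s,\ \bar P_u\subseteq\bar P_s\}.\]
Then (a) holds by definition.

Let $\Sigma'$ consist of the members of $\Sigma$ all of whose support subformulas lie in $K$. This set is closed under subformulas and includes $K$. It contains $\alpha$, $\beta$ and $\alpha\to\beta$ whenever $\alpha\supp\beta\in\Sigma$. We claim:
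\begin{quote}
$(*)$ If an open sequent arises from $s$ or from $\Pi\To\Theta$ by adding members of $\Sigma'$, and has $N^\to$ on the left, then it extends to a member of $U_s$.
\end{quote}
Indeed, $s$ and $\Pi\To\Theta$ are saturated, so saturation adds only members of $\Sigma'$. Any support formula in $\Sigma'$ lies in $\Pi\cup\Theta$. As the two sides stay disjoint, it can occur only on the side on which it occurs in $s$.

(b) The sequent $s^+,N^\to\To s^-$ is open, since otherwise $(\supp_L)$ would derive $s$. Apply $(*)$.

(c) Let $Q\subseteq P_s$. If $Q\subseteq N$, all members of $U_s$ respect $Q$, because they are saturated. Otherwise $N\cup Q$ is not null, so $\Pi,N^\to,Q^\to,\alpha\To\Theta$ is open for some $\alpha\in\ant(N\cup Q)$. Since $N$ is null and weakening is available, $\alpha\notin\ant N$. The extension given by $(*)$ therefore respects and activates $Q$. This proves (C1).

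Now let $\gamma\supp\delta\in\bar P_s$. Let $J$ consist of those $\alpha\supp\beta\in P_s$ for which $\Pi,N^\to,\alpha\To\gamma,\Theta$ is not open. The sequent $\Pi,N^\to,J^\to,\gamma\To\delta,\Theta$ is open, since otherwise $(\supp_R)$ and weakening would derive $s$. Extend it to $w\in U_s$. If $w$ does not respect $\alpha\supp\beta\in P_s$, this formula is not in $J$. Then $\Pi,N^\to,\alpha\To\gamma,\Theta$ is open and extends to the sequent $v$ required by (C2).
\end{proof}

\begin{lemma}\label{lem:model}
If ${}\To\varphi$ is open in $\GS$, then $\varphi$ fails in an acyclic model with $2^{O(|\Sigma|)}$ states.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:cell} and~\ref{lem:Us}, choose for each $s\in W$ a realization $X_s$ of $(P_s,\bar P_s)$ over $U_s$. Take disjoint copies of these as the cells, and set
\[
\begin{array}{lcl}
x\in V(p)&\text{iff}&p\in\ell(x)^+,\\
xR_ay&\text{iff}&\{B_a\alpha,\alpha\}\subseteq\ell(y)^+\text{ whenever }B_a\alpha\in\ell(x)^+.
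\end{array}
\]
The size bound holds because $|W|\le3^{|\Sigma|}$. By saturation and Lemma~\ref{lem:Us}(b), every open sequent is extended by the label of some state.

The relation $R_a$ is transitive by its definition. Given $x$, let $\Gamma=\{\alpha:B_a\alpha\in\ell(x)^+\}$. By rule $(B)$, the sequent $B_a\Gamma,\Gamma\To{}$ is open, so $x$ has an $R_a$-successor. By the same rule, if $B_a\beta\in\ell(x)^-$ then $x$ has an $R_a$-successor $y$ with $\beta\in\ell(y)^-$.

We show by induction on $\alpha\in\Sigma$ that every state agrees with its label on $\alpha$. The Boolean cases hold because labels are saturated. The belief case follows from the definition of $R_a$ and the preceding paragraph. The support case follows from Lemma~\ref{lem:Us}(a) and Definition~\ref{def:real}, whose hypothesis is the induction hypothesis. Hence $\varphi$ fails at any state whose label extends ${}\To\varphi$.
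\end{proof}

\begin{theorem}[Completeness]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] In $\Lang_0$, the system $\SB_0$ is sound for weak Trust models and strongly complete for acyclic Trust models.
\item[(b)] In $\Lang$, the system $\SB$ is sound for Trust models and strongly complete for acyclic Trust models.
\item[(c)] In either system, $\varphi$ is a theorem iff ${}\To\varphi$ has a $\varphi$-analytic $\GS$-derivation, which is cut-free if $\varphi\in\Lang_0$. A non-theorem with $n$ subformulas fails in an acyclic model with $2^{O(n)}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}. If ${}\To\varphi$ has a $\varphi$-analytic derivation, then $\varphi$ is a theorem by Lemma~\ref{lem:sim}. Otherwise Lemma~\ref{lem:model} gives a finite acyclic countermodel, and $\varphi$ is not a theorem. This proves (c).

If $\Phi\nvdash\varphi$, then by (c) every finite subset of $\Phi\cup\{\neg\varphi\}$ is satisfiable in an acyclic Trust model. By Lemma~\ref{lem:compact}, so is the whole set.
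\end{proof}

\begin{corollary}\label{cor:S5}
Deleting $\mathbf{S5_F}$ from SBTrust does not change the relation $\Phi\vdash\varphi$.
\end{corollary}

\begin{proof}
SBTrust contains $\SB_0$ and is sound for weak Trust models~\cite[Theorem~4]{ACPT}. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{remark}
If $\varphi\in\Lang_0$ is valid and contains no $B_a$, neither does the $\SB_0$-proof obtained from its analytic derivation. So \ax{ID}, \ax{ST}, \ax{SH}, \ax{LL+} and \ax{RCK} already prove the translations of all flat theorems of $\F$, which are valid by~\cite[Theorem~3]{ACPT}. This corrects the assertion in~\cite[Remark~3]{ACPT} that some of them need $\mathbf{S5_F}$.
\end{remark}

\begin{remark}
Strong completeness fails for finite acyclic models. Every finite part of
\[\{p_0\}\cup\{(p_n\lor p_{n+1})\supp\neg p_n:n\in\mathbb N\}\]
is satisfiable in a finite chain. If the whole set holds, each state of the current cell that satisfies some $p_n$ lies strictly below another such state.
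\end{remark}

\subsection{Trust in isolation}

The language $\Ltr$ constrains the cells of an agent's successors, but has no support formulas with which to label them. We therefore record in each cell the trust formulas it was built for, and let $R_a$ depend on this record.

\begin{theorem}[Completeness for trust]\label{thm:trust}
\leavevmode
\begin{enumerate}
\item[(a)] $\TL$ is sound for Trust models and strongly complete for acyclic Trust models.
\item[(b)] $\TLC$ is sound for smooth Trust models and strongly complete for linear Trust models.
\item[(c)] A formula $\varphi\in\Ltr$ is a theorem of $\TL$ iff ${}\To\varphi$ has a $\varphi$-analytic derivation in the cut-free calculus $\GT$. A non-theorem with $n$ subformulas fails in an acyclic model with $2^{O(n)}$ states. The same holds for $\TLC$, $\GTC$ and linear models.
\end{enumerate}
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, Lemmas~\ref{lem:sim}--\ref{lem:sound} reduce everything to constructing the finite countermodel when ${}\To\varphi$ is open. Here $W$ is the set of all open saturated sequents over $\Sigma$, and it is non-empty. Lemma~\ref{lem:cell} uses only the truth values of the arguments of support formulas, so it also applies to arguments in $\Ltr$.

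\emph{Cells.} For $s\in W$ and an agent $a$, let $\Pi_a(s)$ be the set of formulas $T^a_\alpha\beta$ in $s^+$. Fix $s$ and $a$, and write
\[\Pi=\Pi_a(s),\qquad P=\{\alpha\supp\beta:T^a_\alpha\beta\in\Pi\}.\]
For non-empty $J\subseteq\Pi$ the sequent $J\To{}$ is open. By $(D_2)$, some $J^\to,\alpha\To{}$ with $\alpha\in\ant J$ is open. Saturating these sequents shows that $W$ and $P$ satisfy (C1).

Call $T^a_\gamma\delta\in s^-$ \emph{critical} if $\Pi,\ant\Pi\To\gamma$ is not open. Since $\Pi\To T^a_\gamma\delta$ is open, for every $J\subseteq\Pi$ one of the other premises of $(T)$ must then be open.
\begin{itemize}
\item In $\GT$, let $J$ consist of those $T^a_\alpha\beta\in\Pi$ for which $\alpha\To\gamma$ is not open. Then $J^\to,\gamma\To\delta$ is open. Saturate it to obtain $w$. For $T^a_\alpha\beta\in\Pi\setminus J$, saturate $\alpha\To\gamma$ to obtain $v$. This gives (C2) for $\gamma\supp\delta$.
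\item In $\GTC$, for each $J\subseteq\Pi$, either $J^\to,\gamma\To\delta$ is open, or $J^\to,\alpha\To\gamma$ is open for some $\alpha\in\ant J$. After saturation these are alternatives (i) and (ii) of (C3) for $\gamma\supp\delta$.
\end{itemize}
By Lemma~\ref{lem:cell}, choose a realization of $(P,\emptyset)$ over $W$, and one of $(P,\{\gamma\supp\delta\})$ for each critical $T^a_\gamma\delta$. Call these the \emph{$(s,a)$-cells}. For $\GTC$ they are linear. In each of them, every member of $W$ occurs as a label.

\emph{The model.} Take the disjoint union of the $(s,a)$-cells for all $s$ and $a$. It has $2^{O(n)}$ states. Let $x\in V(p)$ iff $p\in\ell(x)^+$. Abbreviating $\Pi_a(\ell(x))$ to $\Pi_a(x)$, put $xR_ay$ iff
\begin{enumerate}
\item[(1)] $\Pi_a(x)\cup\ant\Pi_a(x)\subseteq\ell(y)^+$, and
\item[(2)] $y$ lies in an $(s,a)$-cell for some $s$ with $\Pi_a(x)\subseteq\Pi_a(s)$.
\end{enumerate}
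If $xR_ay$, then $\Pi_a(x)\subseteq\Pi_a(y)$ by (1). So $R_a$ is transitive. By $(D_1)$, the sequent $\Pi_a(x),\ant\Pi_a(x)\To{}$ is open, and a saturation of it occurs as a label in every cell. Hence \emph{every $(\ell(x),a)$-cell contains an $R_a$-successor of $x$}. In particular, $R_a$ is serial.

\emph{Truth.} We show by induction on formulas in $\Sigma$ that all states agree with their labels. The Boolean cases are as before.

Let $T^a_\alpha\beta\in\ell(x)^+$ and $xR_ay$. By (1) and the induction hypothesis, $y\models\alpha$. By (2), the induction hypothesis and Definition~\ref{def:real}, $y\models\alpha\supp\beta$. Thus $x\models T^a_\alpha\beta$.

Let $T^a_\gamma\delta\in\ell(x)^-$. If this formula is critical, then $\gamma\supp\delta$ is false in the $(\ell(x),a)$-cell chosen for it, and that cell contains a successor of $x$. If it is not critical, saturate $\Pi_a(x),\ant\Pi_a(x)\To\gamma$. A state with the resulting label in an $(\ell(x),a)$-cell is a successor of $x$ and refutes $\gamma$. In both cases $x\not\models T^a_\gamma\delta$.

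Finally, $\varphi$ fails at any state labelled by a saturation of ${}\To\varphi$.
\end{proof}

In~\cite{ACPT} both arguments of $T$ are propositional. Call a formula of $\Ltr$ \emph{flat} if it obeys this restriction. Let $\TL_0$ be $\TL$ without \ax{T4}, restricted to flat formulas.

\begin{corollary}\label{cor:flat}
For flat formulas, $\TL_0$ is sound and strongly complete for weak Trust models.
\end{corollary}

\begin{proof}
Soundness is proved as in Lemma~\ref{lem:sound}, using only propositional limitedness. If $\varphi$ is flat, a $\varphi$-analytic $\GT$-derivation contains only flat formulas. The appendix shows that such a derivation can be simulated in $\TL_0$. Now apply Theorem~\ref{thm:trust}(a) and (c).
\end{proof}

We can now determine the effect on trust of the usual conditions on preference relations.

\begin{theorem}\label{thm:two}
Let $E\subseteq\{\text{reflexive},\text{total},\text{transitive},\text{smooth}\}$, and let $\mathcal C_E$ be the class of Trust models whose relations $\succeq_i$ have all the properties in $E$. If $E$ contains smoothness, or both totality and transitivity, then $\TLC$ is sound and strongly complete for $\mathcal C_E$. In all other cases $\TL$ is. Moreover, $\TL\ne\TLC$.
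\end{theorem}

\begin{proof}
In the first case $\mathcal C_E$ consists of smooth models and contains all linear Trust models, so Theorem~\ref{thm:trust}(b) applies. For the other cases, by Theorem~\ref{thm:trust}(a), it suffices to convert any Trust model into a reflexive and total one, and also into a reflexive and transitive one, while preserving truth.

For totality, put $x\succeq_i'y$ iff $y\not\succ x$, for $x,y\in S_i$. This relation is reflexive and total, and its strict part is $\succ$.

For transitivity we use the familiar device of copying states along infinite chains (cf.~\cite{Goble}). Add states $(x,y,n)$ for all $y\succ x$ and $n\in\mathbb N$. Let $\pi$ fix the old states and send $(x,y,n)$ to $y$. Pull back the cells, the relations $R_a$ and the valuation along $\pi$. The new strict relation consists exactly of
\[(x,y,n)\succ'x\qquad\text{and}\qquad(x,y,m)\succ'(x,y,n)\quad(m>n).\]
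It is a strict partial order, and we take its reflexive closure.

Let $Y$ be a subset of an old cell. No new state is maximal in $\pi^{-1}(Y)$. An old state $x\in Y$ is maximal there iff no $y\in Y$ has $y\succ x$. Thus $\most'(\pi^{-1}(Y))=\most(Y)$. By induction on formulas, $z$ satisfies in the new model exactly what $\pi(z)$ satisfies in the old one. The same identity then shows that the new model is limited.

To separate the logics we use a variant of~\cite[Example~12]{ACPT}. Take one cell $\{x,y,z\}$ whose only strict pairs are $x\succ y$ and $y\succ z$. Let $x$ be the sole successor of every state, let $q$ hold at $x$ and $z$, and let $r$ hold only at $x$. Then $Bq$, $T_\top q$ and $T_\top r$ are true, while $T_{\top\land q}r$ is false.
\end{proof}

Thus, once likelihood is smooth, requiring it to be ranked or even linear adds no law of trust.

\subsection{Complexity}

The countermodels above can have exponential size, so we test for their existence without building them. Let $\varphi\in\Lang$ have $n$ distinct subformulas, and from now on let $\Sigma$ be the set of these. Let $d\le n$ be the modal depth of $\varphi$, counting both $\supp$ and the $B_a$.

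A \emph{type} is a saturated sequent $t$ with $t^+\cup t^-=\Sigma$. The type of a state has the members of $\Sigma$ true at that state on the left, and the others on the right. Put $b_a(t):=\{\alpha:B_a\alpha\in t^+\}$.

\begin{definition}
Let $Z$ be a set of types.
\begin{itemize}
\item A type $t$ is \emph{$\supp$-good over $Z$} if there is $N\subseteq P_t$ such that
\[U=\{u\in Z:P_u=P_t\text{ and }u\text{ respects }N\}\]
contains $t$, and $U$ and $P_t$ satisfy (C1), and (C2) for all $\theta\in\bar P_t$.
\item A set $\Gamma\subseteq\{\alpha:B_a\alpha\in\Sigma\}$ is \emph{$a$-good over $Z$} if the following holds for $\Delta=\emptyset$ and for each $\Delta=\{\beta\}$ with $B_a\beta\in\Sigma$ and $\beta\notin\Gamma$. Some $v\in Z$ extends $B_a\Gamma,\Gamma\To\Delta$, and either $b_a(v)=\Gamma$, or $b_a(v)\supsetneq\Gamma$ and $b_a(v)$ is $a$-good over $Z$.
\end{itemize}
The second clause is a recursion on strictly larger sets. Let $Z_0$ be the set of all types. Let $Z_{k+1}$ consist of those $t\in Z_k$ that are $\supp$-good over $Z_k$ and for which $b_a(t)$ is $a$-good over $Z_k$ for every $a$.
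\end{definition}

\begin{lemma}\label{lem:types}
A type belongs to $Z_d$ iff it is the type of a state in a Trust model.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Assume that $Z_k$ contains the types of all states of Trust models, and let $t$ be the type of such a state $x$. We show $t\in Z_{k+1}$.

That $b_a(t)$ is $a$-good follows by downward induction on its size. By seriality and the truth condition for $B_a$, for each relevant $\Delta$ some successor of $x$ refutes the members of $\Delta$. By transitivity and the induction hypothesis, its type is a suitable $v$.

For $\supp$-goodness, let $N$ consist of the members of $P_t$ whose antecedent is false throughout the cell of $x$. Then $U$ contains the types of all states of this cell. For (C1), let $Q\subseteq P_t$. If $Q\subseteq N$, all members of $U$ respect $Q$. Otherwise limitedness gives a maximal $(\bigvee\ant Q)$-state in the cell. It is a maximal $\alpha$-state for each $\alpha\in\ant Q$ that it satisfies, so its type respects and activates $Q$.

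For (C2), let $\gamma\supp\delta\in\bar P_t$, and let $w$ be the type of a maximal $\gamma$-state $y$ of the cell that refutes $\delta$. If $w$ does not respect $\alpha\supp\beta\in P_t$, then $y$ is a non-maximal $\alpha$-state. An $\alpha$-state strictly above $y$ refutes $\gamma$, so its type is a suitable $v$.

$(\Rightarrow)$ Each $t\in Z_{k+1}$ provides the following finite \emph{blocks}. Each block has its labels in $Z_k$ and contains a point labelled $t$.
\begin{itemize}
\item The block of sort $\supp$ is a realization of $(P_t,\bar P_t)$ over $U$, given by Lemma~\ref{lem:cell}.
\item The block of sort $a$ consists of the $v\in Z_k$ for which $b_a(v)$ is $a$-good over $Z_k$. Each is labelled by itself, and $R_a$ is defined as in Lemma~\ref{lem:model}. This relation is transitive. By $a$-goodness it is serial, and each $B_a\beta\in u^-$ has a successor $v$ of $u$ with $\beta\in v^-$.
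\end{itemize}
Given $t\in Z_d$, start with one state of \emph{level} $d$ labelled $t$. Proceed through $k=d-1,\dots,0$. For each state $x$ of level $k+1$, and each sort for which $x$ is not yet in a block, attach a fresh copy of the block provided by $\ell(x)\in Z_{k+1}$. Identify $x$ with a point labelled $\ell(x)$, and give the other points level $k$. At the end, give each state of level $0$ a reflexive one-point block of each missing sort.

Every state now lies in exactly one block of each sort. The blocks of sort $\supp$ are the cells, and $R_a$ is the union of the relations of the blocks of sort $a$. With the valuation read off the labels, this is a finite acyclic model.

A state of level $k\ge1$ lies only in blocks of the two kinds listed above, and all points of those blocks have level at least $k-1$. Moreover, all labels in a block of sort $\supp$ have the same support formulas on each side. By induction on formulas, using Definition~\ref{def:real} for $\supp$ and the stated properties of $R_a$ for $B_a$, each state of level $k$ agrees with its label on all members of $\Sigma$ of depth at most $k$. So the initial state has type $t$.
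\end{proof}

\begin{theorem}\label{thm:pspace}
For both $\Lang$ and $\Ltr$, validity over Trust models and validity over linear Trust models are PSPACE-complete. In particular, so is theoremhood in $\SB$, $\TL$ and $\TLC$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:types}, $\varphi\in\Lang$ is valid iff $\varphi\in t^+$ for all $t\in Z_d$. Given a subroutine for $Z_k$, membership in $Z_{k+1}$ can be tested in space polynomial in $n$. The test enumerates types and subsets of $\Sigma$ one at a time, and the recursion for $a$-goodness has depth at most $n+1$. There are only $d\le n$ levels of subroutines, so the total space is polynomial.

For linear models, redefine $\supp$-goodness of $t$ over $Z$. Require a list of at most $n+1$ types $u\in Z$ with $P_u=P_t$, one of which is $t$, with the following property. A formula $\alpha\supp\beta\in\Sigma$ is in $P_t$ iff the first listed $u$ with $\alpha\in u^+$, if there is one, has $\beta\in u^+$. Such a list is a linear realization of $(P_t,\bar P_t)$. Conversely, a state $x$ of a linear Trust model yields such a list: take $x$ and the top $\alpha$-state of its cell for each antecedent $\alpha$ satisfied there, in descending order. Lemma~\ref{lem:types} and the space bound therefore carry over.

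For $\Ltr$, unfold $T$ while sharing repeated subformulas. The number of distinct subformulas grows only linearly, so the same algorithms apply.

For hardness we use Ladner's theorem~\cite{Ladner} that every normal modal logic between $\mathbb K$ and $\mathbb S4$, and hence $\KD$, is PSPACE-hard. Every serial transitive Kripke model becomes a linear Trust model with singleton cells. So $\KD$-validity reduces to both problems for $\Lang$. Replacing each $B_a\alpha$ by the equivalent $T^a_\alpha\top$ gives a linear reduction for $\Ltr$.
\end{proof}

\section{Conclusions and Future Work}

The completeness theorem of~\cite{ACPT} holds without $\mathbf{S5_F}$. With \ax{NAbs}, and with limitedness for all formulas, it extends to nested reasoning by several agents while staying in PSPACE. Trust itself has a finite axiomatization and a cut-free calculus. The four conditions on likelihood that we considered affect its logic only through \ax{TCM}.

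We have not treated the quantitative and dynamic extensions proposed in~\cite{ACPT}, nor implemented a prover. The proof of Theorem~\ref{thm:trust} also uses the fact that a state need not be its own successor. We leave open the axiomatization of trust when the relations $R_a$ are reflexive.

\begin{thebibliography}{99}

\bibitem{Adams} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, 1975.

\bibitem{AM} M.~A. Aizerman and A.~V. Malishevski. General theory of best variants choice: some aspects. \emph{IEEE Transactions on Automatic Control} 26, 1981.

\bibitem{ACPT} A.~Aldini, A.~Ciabattoni, D.~Pichler and M.~Tagliaferri. Support + Belief = Decision Trust. In \emph{SIROCCO 2025}, pp.~3--22. Springer, 2025. Numbering follows arXiv:2409.00666 (September 2024).

\bibitem{Aqvist} L.~\AA qvist. Deontic logic. In \emph{Handbook of Philosophical Logic}, vol.~II, pp.~605--714. Reidel, 1984.

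\bibitem{BGH} A.~Belanyek, D.~Grossi and W.~van der Hoek. A note on nesting in dyadic deontic logic. arXiv:1710.03481, 2017.

\bibitem{COPRR} A.~Ciabattoni, N.~Olivetti, X.~Parent, R.~Ramanayake and D.~Rozplokhas. Analytic proof theory for \AA qvist's system F. In \emph{DEON 2023}, pp.~79--98. College Publications, 2023.

\bibitem{CT} A.~Ciabattoni and M.~Tesi. Sequents vs hypersequents for \AA qvist systems. In \emph{IJCAR 2024}, part~II, pp.~176--195. Springer, 2024.

\bibitem{DP} F.~Dahlqvist and D.~Pattinson. On the fusion of coalgebraic logics. In \emph{CALCO 2011}, pp.~161--175. Springer, 2011.

\bibitem{DY} Y.~Ding and Y.~Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

\bibitem{FS} K.~Fine and G.~Schurz. Transfer theorems for multimodal logics. In \emph{Logic and Reality}. Oxford University Press, 1996.

\bibitem{Goble} L.~Goble. Axioms for Hansson's dyadic deontic logics. \emph{Filosofiska Notiser} 6, 2019.

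\bibitem{KW} M.~Kracht and F.~Wolter. Properties of independently axiomatizable bimodal logics. \emph{Journal of Symbolic Logic} 56, 1991.

\bibitem{Ladner} R.~E. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing} 6:467--480, 1977.

\bibitem{LM} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55:1--60, 1992.

\bibitem{Parent} X.~Parent. Completeness of \AA qvist's systems E and F. \emph{Review of Symbolic Logic} 8, 2015.

\bibitem{Pearl} J.~Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{TARK 1990}.

\bibitem{Roz} D.~Rozplokhas. LEGO-like small model constructions for \AA qvist's logics. In \emph{Advances in Modal Logic}, 2024. arXiv:2404.18205.

\end{thebibliography}

\appendix

\section{Technical appendix: from sequents to Hilbert proofs}

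\begin{proof}[Proof of Lemma~\ref{lem:sim}]
The initial sequents, weakening, cut and the implication rules are classical. Rule $(B)$ follows from the normality of $B_a$, axiom \ax{4} and, when $\Delta=\emptyset$, axiom \ax{D}. For the remaining rules, assume that the formulas of the premises are theorems. Letters (a)--(e) refer to Lemma~\ref{lem:derived}.

\emph{Support rules.} Let $\kappa$ be the conjunction of the members of $\Pi$ and the negations of the members of $\Theta$. By (c) and (e),
\[\vdash\kappa\to\eta\quad\text{implies}\quad\vdash\kappa\to\Box\eta.\tag{$\dagger$}\]
For an empty context this needs only (a).

Put $\mu=\bigwedge N^\to$. We first derive $\Box\mu$ from the hypotheses $\kappa$ and $N$. If $N=\emptyset$, use (a). Otherwise let $\rho=\bigvee\ant N$. Then
\[
\begin{array}{lll}
(1)&\Box(\mu\to\neg\rho)&\text{premises }\mathcal N,\ (\dagger)\\
(2)&\rho\supp(\mu\to\neg\rho)&\text{(b)},\ (1)\\
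(3)&\rho\supp\mu&\text{(a) and (d) for each member of }N,\ \ax{RCK}\\
(4)&\rho\supp\bot&\ax{ID},\ \ax{RCK},\ (2),\ (3)\\
(5)&\Box\neg\rho&\ax{LLE},\ (4)\\
(6)&\Box\mu&\text{(c), as }\neg\rho\to\mu\text{ is a tautology.}
\end{array}
\]
For $(\supp_L)$, obtain $\mu$ by (c) and use the last premise.

For $(\supp_R)$, assume $J$ as well. Applying $(\dagger)$ to the remaining premises, and then (6) and (c), gives $\Box(\alpha\to\gamma)$ for each $\alpha\in\ant J$, and $\Box((\bigwedge J^\to\land\gamma)\to\delta)$. By (d), $\gamma$ supports each member of $J^\to$. By (b), it supports $(\bigwedge J^\to\land\gamma)\to\delta$. Now \ax{ID} and \ax{RCK} give $\gamma\supp\delta$.

In a $\varphi$-analytic derivation with $\varphi\in\Lang_0$, the contexts are empty, and every formula placed under $\Box$ or $\supp$ above is propositional. The whole argument then takes place in $\SB_0$.

\emph{Trust rules.} By \ax{TK} and \ax{TN}, $B$ is normal. By \ax{TE} and \ax{TS},
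\[\vdash\alpha\to\rho\quad\text{implies}\quad\vdash T_\alpha\beta\to T_\rho(\alpha\to\beta).\tag{$\ddagger$}\]
By \ax{T4} and \ax{TB}, $\Pi\vdash B\eta$ for all $\eta\in\Pi\cup\ant\Pi$. Hence
\[\Pi\cup\ant\Pi\vdash\gamma\quad\text{implies}\quad\Pi\vdash B\gamma.\tag{$\sharp$}\]

For $(D_1)$, $(\sharp)$ gives $T_\bot\bot$, which contradicts \ax{TD}.

For $(D_2)$, let $\rho=\bigvee\ant J$ and assume $J$. By $(\ddagger)$, $T_\rho\eta$ holds for all $\eta\in J^\to$. Since $J\ne\emptyset$, \ax{TB} gives $T_\rho\rho$. The premises and \ax{TR} yield $T_\rho\bot$, which contradicts \ax{TD}.

For $(T)$ in $\GT$, assume $\Pi$. We get $T_\gamma\gamma$ from $(\sharp)$, and $T_\gamma\eta$ for all $\eta\in J^\to$ from the middle premises and $(\ddagger)$. The last premise and \ax{TR} give $T_\gamma\delta$.

For $(T)$ in $\GTC$, assume $\Pi$ and let $\rho=\gamma\lor\bigvee\ant J$. By $(\sharp)$ we have $B\gamma$, hence $B\rho$, that is, $T_\rho\rho$. By $(\ddagger)$, $T_\rho\eta$ holds for all $\eta\in J^\to$. The middle and last premises show that $\rho\land\bigwedge J^\to$ provably implies both $\gamma$ and $\delta$. So \ax{TR} gives $T_\rho\gamma$ and $T_\rho\delta$. Then \ax{TCM} gives $T_{\rho\land\gamma}\delta$, and \ax{TE} gives $T_\gamma\delta$.
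\end{proof}

\begin{proof}[The simulation used in Corollary~\ref{cor:flat}]
For a $\GT$-derivation of flat formulas, the argument above uses \ax{T4} and nested formulas only in $(\sharp)$. So it suffices to prove $(\sharp)$ in $\TL_0$, for flat $\Pi$ and propositional $\gamma$.

If $\bigwedge\ant\Pi\to\gamma$ is a tautology, use \ax{TB} and the normality of $B$. Otherwise choose an assignment that falsifies it. In every formula, replace each occurrence of a variable outside the arguments of all trust operators by $\top$ or $\bot$, according to this assignment.

This operation preserves instances of tautologies and commutes with modus ponens. It fixes all other axioms and the conclusions of all other rules. It therefore preserves theoremhood in $\TL_0$. Applied to the theorem $(\bigwedge\Pi\land\bigwedge\ant\Pi)\to\gamma$, it yields a formula classically equivalent to $\neg\bigwedge\Pi$. Hence $\Pi\vdash B\gamma$.
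\end{proof}

\end{document}
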